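# Minimax estimation of the loadings in varying index coefficient quantile regression with a diverging number of indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A varying index coefficient quantile model has $d$ unknown link functions of smoothness $r$, each with its own $p$-dimensional loading vector. Existing theory takes $d$ fixed and $p^3/n\to0$. We let both $d$ and $p$ diverge. Put $K=d(p+n^{1/(2r+1)})$. Whenever $K$ is smaller than $n$ by a power of $\log n$, the minimax error for a block of $k$ loadings is $\sqrt{k/n}+K/n$, up to logarithmic factors in the second term only. Contrasts can be estimated with a normal limit when $K$ is smaller than $\sqrt n$ by such a power. When $K$ is correspondingly larger, no estimator is uniformly root-$n$ consistent. The rates and the studentized limit need no smoothness of the projection of the covariates on the link space.

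## 1. Introduction

Semiparametric index models describe nonlinear interactions while keeping each unknown function one-dimensional. We study the quantile version of the varying index coefficient model (VICM) of Ma and Song [16]. For a fixed $\tau\in(0,1)$, the conditional $\tau$th quantile of $Y$ is
$$Q(X,Z)=\sum_{l=1}^d m_l(Z^T\beta_l^0)X_l ,\tag{1.1}$$
where $X\in\mathbb R^d$, $X_1\equiv1$, $Z\in\mathbb R^p$, $p\ge2$, $|\beta_l^0|=1$ and $\beta_{l1}^0>0$. The error $\varepsilon=Y-Q$ has an unspecified conditional density $f(\cdot\mid X,Z)$. We observe $n$ independent copies of $(X,Z,Y)$.

The closest work is that of Li and Lv [14]. Their Theorem 2.1 states the rate $\sqrt{p/n}$ and asymptotic normality of contrasts when $d$ is fixed, $p^3/n\to0$, and a projection of $Z$ is smooth.

For one index, see Ma and He [15], and Zhang, Lian and Yu [24] for the sparse high-dimensional case. Xu et al. [23] treat one index of growing dimension with Gaussian design and independent errors. Na et al. [17] obtain rates with many indices in mean regression, assuming that $Z$ has a known density and is independent of $X$. For linear quantile regression, normality is known under $p^3\log^2p=o(n)$ [9], and under $p^{8/3}=o(n)$ after smoothing [8]. We know of no earlier result for (1.1) with $d\to\infty$.

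Write $J=n^{1/(2r+1)}$ and $K=d(p+J)$. Our upper and lower bounds give the following thresholds. Each is necessary and sufficient up to powers of $\log n$.

| Conclusion | Condition in [14] | Threshold |
|---|---|---|
| all loadings at rate $\sqrt{dp/n}$ | $d$ fixed, $p\ll n^{1/3}$ | $d\lesssim np/(p+J)^2$ |
| one loading vector at rate $\sqrt{p/n}$ | the same | $d\lesssim\sqrt{np}/(p+J)$ |
| root-$n$ normal contrasts | the same | $d\lesssim\sqrt n/(p+J)$ |

For fixed $d$, the rate thus extends to $p$ nearly $n$, and normality to $p$ nearly $\sqrt n$. For $r=2$ and bounded $p$, the first conclusion allows nearly $n^{3/5}$ indices and the last nearly $n^{3/10}$. Our estimators differ from that of [14]. Our conditions also differ; in particular, we assume sub-Gaussian covariates.

Sect. 2 gives an iterative estimator and its limit law. Sect. 3 extends the rate to the full range of $K$. Sect. 4 gives the lower bound and Sect. 5 concludes. Conditions and proofs are in the Appendix.

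## 2. Quantile Regression Estimation of the Loadings

### 2.1. Estimation procedures

As in [14], we delete the first coordinate of each loading vector. Put $\beta(\vartheta)=(\sqrt{1-|\vartheta|^2},\vartheta^T)^T$, with Jacobian $\dot\beta(\vartheta)$. Then $\beta_l^0=\beta(\vartheta_l^0)$, where $\vartheta^0$ lies in a known set $\mathcal B=\prod_l\mathcal B_l$.

The index range $\mathbb U$ is either $[0,1]$, as in [14], or $\mathbb R$. In the second case the links are affine on the two *tails* $(-\infty,0)$ and $(1,\infty)$. Put $\mathbb I=\mathbb U\cap[-1,2]$.

Let $\mathbb S_j$ be the space of functions that are polynomials of degree less than $r$ on each of $j$ equal subintervals of $[0,1]$, and affine on each tail. We call these subintervals and tails *cells*. Let $\Pi_j$ be the $L^2(\mathbb I)$ projection on $\mathbb S_j$. An element of $\mathbb S_j$ is identified with its coefficients in the cellwise orthonormal Legendre basis.

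For a large absolute constant $A$, define
$$L=\log n,\quad\Lambda=L^{A/16},\quad\alpha=\sqrt{(p+J)/n},\quad\kappa=\sqrt{K/n},\quad h=\Lambda\kappa,\quad\mu=\Lambda\max(\kappa,n^{-1/4}).$$
Let $J_1,J_2,J_3$ be the least powers of two exceeding $\alpha^{-1/r}$, $\mu^{-1/(r-1)}$ and $(\alpha\kappa)^{-1/r}$. Put $\psi(t)=\tau-1\{t\le0\}$ and $\rho_\tau(t)=t\psi(t)$. In this section a *batch* consists of $\lfloor n/L^5\rfloor$ observations not used before.

*Step 0.* Take minimal $\alpha$-nets of each $\mathcal B_l$, and of the link class $\mathcal H$ of condition (C2) in the supremum norm on $\mathbb I$. Minimize the check loss of one batch over these nets. Call the result $(\tilde g_l,\tilde\vartheta_l)_{l\le d}$, and put $\tilde U_l=Z^T\beta(\tilde\vartheta_l)$ and $V_l=\dot\beta(\tilde\vartheta_l)^TZ$.

The working parameter is $\theta=(g_l,v_l)_{l\le d}\in(\mathbb S_{J_3}\times\mathbb R^{p-1})^d$. Denote its dimension by $K'$, and start from $\theta_0=(\Pi_{J_3}\tilde g_l,0)_l$.

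*Step 1.* Given $\theta$, let $D_l$ be the cellwise derivative $(\Pi_{J_2}g_l)'$ truncated to $[-C_0-1,C_0+1]$, with $C_0$ as in (C2). Define the regressor $W\in\mathbb R^{K'}$ by
$$W^T(a_l,v_l)_{l\le d}=\sum_lX_l\{a_l(\tilde U_l)+D_l(\tilde U_l)V_l^Tv_l\}.\tag{2.1}$$
Put $\theta_q=(\Pi_{J_1}g_l,0)_l$, $q=W^T\theta_q$ and $k=(2h)^{-1}1\{|Y-q|\le h\}$.

*Step 2.* Let $S$ be the mean of $W\psi(Y-q)$ over one batch. Let $\hat H_1,\dots,\hat H_M$ be the means of $kWW^T$ over $M=\lceil L^3\rceil$ further batches. Compute
$$u_0=0,\qquad u_j=u_{j-1}+L^{-1}(S-\hat H_ju_{j-1}).\tag{2.2}$$
Then $u_M=GS$ for a matrix $G$ determined by the $\hat H_j$. Replace $\theta$ by $\theta_q+u_M$.

*Step 3.* Perform Steps 1 and 2 a total of $T=\lceil2L\rceil$ times. In the last round, compute $S$ from all $n\{1-o(1)\}$ remaining observations. Output $\hat\vartheta_l=\tilde\vartheta_l+v_l$.

**Remark 2.1.** The three resolutions serve for evaluating the score, for estimating slopes, and for removing approximation bias. Undersmoothing on separate samples follows Newey and Robins [18]. The kernel Hessian is Powell's [20], and (2.2) is the stochastic Neumann series of Agarwal, Bullins and Hazan [1].

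### 2.2. Theoretical properties

Let $I$ be a set of coordinates of $\vartheta$. Let $e\in\mathbb R^{d(p-1)}$ be a unit vector, also regarded as a vector of $\mathbb R^{K'}$ with zero link part. Both may depend on $n$. Let $\hat\sigma^2$ be $\tau(1-\tau)$ times the mean of $(e^TGW)^2$ over the observations used for the last $S$.

Write $f_0=f(0\mid X,Z)$ and $\beta_l=\beta(\vartheta_l)$, and set
$$T_\vartheta=\big(\dot m_l(Z^T\beta_l)X_l\,\dot\beta(\vartheta_l)^TZ\big)_{l\le d}.$$
Let $\mathbb P_\vartheta$ be the projection, with weight $f_0$, on the square integrable functions $\sum_lX_lg_l(Z^T\beta_l)$ with $g_l$ affine on the tails. At $\vartheta=\vartheta^0$ put
$$\tilde T=T_\vartheta-\mathbb P_\vartheta T_\vartheta,\qquad\mathbb H=Ef_0\tilde T\tilde T^T,\qquad\mathbb M=E\tilde T\tilde T^T.$$
All limits below are uniform over the distributions that satisfy the stated conditions.

**Theorem 2.1.** *Suppose (C1)–(C5) hold.*

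*(i) If $K\le n/L^A$ and $d\alpha\Lambda^4\le1$, then*
$$|\hat\vartheta_I-\vartheta_I^0|=O_p\big(\sqrt{|I|/n}+L^AK/n\big).\tag{2.3}$$

*(ii) If $L^AK=o(\sqrt n)$, then $\hat\sigma+\hat\sigma^{-1}=O_p(1)$ and*
$$\sqrt n\,e^T(\hat\vartheta-\vartheta^0)/\hat\sigma\xrightarrow{d}N(0,1).$$

*(iii) If (C6) also holds in (ii), then $\hat\sigma^2-\tau(1-\tau)e^T\mathbb H^{-1}\mathbb M\mathbb H^{-1}e\xrightarrow{p}0$.*

**Remark 2.2.** By (iii), sample splitting does not inflate the sandwich variance. We project the whole vector $T_\vartheta$. Display (A.18) of the arXiv version of [14] instead moves the factor $\dot m_lX_l$ outside the projection, which is not valid in general when $d\ge2$. For example, take $d=2$, constant $f_0$, and independent standard normal $Z$ and $X_2$. The projection of $Z$ is then $\beta_1^0\beta_1^{0T}Z$, whereas that of $\dot m_2X_2Z$ is $\dot m_2X_2\beta_2^0\beta_2^{0T}Z$.

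## 3. Balanced Estimation with Very Many Indices

For larger $d$, the errors of the fitted links may add up to a large value on a set of small probability. The weights $e^TGW$ may concentrate on that set. We therefore use bounded weights, choosing each one before its response is read.

Keep Step 0. Put $q=\sum_lX_l\tilde g_l(\tilde U_l)$ and $D_l=\tilde g_l'$, and define $W$ and $k$ as before. A batch now has $2m$ observations, where $m=\lfloor n/30\rfloor$. Let $\lambda=\sqrt{h/n}$, let $C_*$ be a large constant, and put
$$\mathcal S=\{s\in\mathbb R^{K'}:\ |s|_\infty\le K'^{-1/2},\ |s|\le h\}.$$
A vector $w$ is *admissible* if $|w|_\infty\le K'^{-1/2}$, or if it is a unit vector with zero link part.

*Step B1 (one round).* Given an admissible $w$, put a batch in uniformly random order. Start from $z_0=0$. For $t=1,\dots,m$, let $\omega_t=\sinh(\lambda z_{t-1})$ coordinatewise, and set
$$a_t=C_*\operatorname{sgn}(W_t^T\omega_t),\qquad s_t\in\arg\max_{s\in\mathcal S}s^T\omega_t,\qquad z_t=z_{t-1}+w-s_t-a_tk_tW_t.$$
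The order *succeeds* if $w^+=h^{-1/5}z_m/m$ satisfies $|w^+|_\infty\le K'^{-1/2}$. Try $n$ independent orders. Return $w^+$ and $y=m^{-1}\sum_ta_t\psi(Y_t-q_t)$ from the first success. If none succeeds, return zeros.

*Step B2 (one direction).* Run five rounds on five batches, starting from $w_0=e$ and using $w_{j+1}=w_j^+$. Put $\hat y(e)=\sum_{j=0}^4h^{j/5}y_j$. All directions share the same five batches.

*Step B3 (two passes).* For nonempty $F\subset\{1,\dots,d\}$, let $\mathcal N_F$ be a minimal $1/2$-net of the unit vectors supported on the blocks $l\in F$. Replace $\tilde\vartheta$ by a minimizer over $\vartheta\in\mathcal B$ of
$$\max_F\max_{e\in\mathcal N_F}\frac{|e^T(\vartheta-\tilde\vartheta)-\hat y(e)|}{\alpha\sqrt{|F|}+h^{3/2}}.\tag{3.1}$$
Keep the links $\tilde g_l$, update $q$, $W$ and $k$, and repeat Step B2 on five new batches. Let $\hat\vartheta_I$ minimize $\max_e|e^T(\vartheta-\tilde\vartheta)-\hat y(e)|$, where $e$ runs over a minimal $1/2$-net of the unit sphere of $\mathbb R^I$.

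**Theorem 3.1.** *Suppose (C1)–(C5) hold and $K\le n/L^A$. Use the estimator of Sect. 2 if $d\alpha\Lambda^4\le1$, and that of Step B3 otherwise. Then (2.3) holds for every $I$.*

**Remark 3.1.** Correcting bias by balancing weights is familiar from [10, 11], and predictable weights are used in [5]. Step B1 combines Blackwell's approachability [2] with Spencer's hyperbolic cosine rule [21]. Assembling a vector from directional estimates is as in [3]. Success in Step B1 is observable, so repeated orders let us handle exponentially many directions.

## 4. Optimality of the Rates

Let $\mathcal P$ be the class of distributions satisfying (C1)–(C5) with $\mathbb U=\mathbb R$, $\mathcal B_l=\{|\vartheta|\le1/2\}$, and $C_0$ large enough in terms of $r$ and $\tau$.

**Theorem 4.1.** *There is $c>0$ such that, for all large $n$, all $(d,p)$ with $K\le n$, and every $I$ containing the coordinate $\beta_{12}$,*
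$$\inf_{\hat\vartheta}\sup_{P\in\mathcal P}P\Big\{|\hat\vartheta_I-\vartheta_I^0|\ge c\Big(\sqrt{\frac{|I|}n}+\frac K{nL^2}\Big)\Big\}\ge c.$$
*The infimum includes randomized estimators.*

Taking $|I|=d(p-1)$, $p-1$ and $1$ gives the table in Sect. 1.

**Remark 4.1.** Uncertainty about the nuisance parameters acts like a measurement error of variance $K/n$. It hides rapid oscillations of the error density, and these can move the quantile. Such perturbations come from deconvolution theory [6]. Our proof also uses Lindeberg's replacement method and a chi-square bound of the kind developed in [4].

## 5. Concluding Remarks

We have determined the minimax rate for the loadings when $d$ and $p$ both diverge, and the range in which root-$n$ inference is possible. Three limitations remain. The logarithmic factor on $K/n$ is not sharp. Step 0 and Step B3 are not polynomial-time procedures, although Steps 1–3 are. The lower bound uses error laws that depend on the covariates, so it does not apply to models with independent errors.

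## Appendix: Regularity Conditions and Proofs of Lemmas and Theorems

The following conditions hold for all $l$ and all unit vectors $a,b,v$, with a fixed constant $C_0$.

**(C1)** $\mathcal B_l$ is a closed subset of $\{|\vartheta|\le1-1/C_0\}$. For $\vartheta\in\mathcal B_l$, the index $U=Z^T\beta(\vartheta)$ lies in $\mathbb U$ and has density between $1/C_0$ and $C_0$ on $\mathbb I$. Also $E\{(a^TZ)^2\mid U=u\}\le C_0$ for $u\in[0,1]$.

**(C2)** $m_l\in\mathcal H$, the class of functions that are affine on the tails and whose derivatives of orders $0,\dots,r$ are bounded by $C_0$ on $\mathbb I$. Here $r\ge2$ is an integer.

**(C3)** $\|a^TZ\|_{\psi_2}\le C_0$. Given $Z$, the variable $b^TX$ has $\psi_2$ norm at most $C_0$ and second moment at least $1/C_0$.

**(C4)** For $\vartheta\in\mathcal B_l$, $U=Z^T\beta(\vartheta)$ and every function $g$,
$$E\{g(U)+\dot m_l(U)Z^T\dot\beta(\vartheta)v\}^2\ge1/C_0,\qquad E\{g(U)-m_l(Z^T\beta_l^0)\}^2\ge|\vartheta-\vartheta_l^0|^2/C_0.$$

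**(C5)** $f\le C_0$, $f_0\ge1/C_0$ and $|f(t\mid X,Z)-f_0|\le C_0|t|$.

**(C6)** For $\vartheta\in\mathcal B$, the components $g_l$ of $\mathbb P_\vartheta(v^TT_\vartheta)$ are Lipschitz on $[0,1]$, with $\sum_l\operatorname{Lip}(g_l)^2\le C_0$.

The first inequality in (C4) says that the information is nonsingular. By Taylor expansion it implies the second, with another constant, when $\mathcal B_l$ has small diameter. The proof of Theorem 4.1 verifies both for Gaussian designs. Condition (C6) corresponds to the projection assumption of [14] and is used only in Theorem 2.1(iii).

**Notation.** We write $x\lesssim y$ if $x\le Cy$ with $C=C(C_0,r,\tau)$. We write $x\preceq y$ if $x\lesssim L^{C'}y$ for an absolute $C'$ that does not depend on $A$. The constant $A$ is chosen last, so $\Lambda$ dominates all these factors. "W.o.p." means with failure probability smaller than every power of $1/n$.

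The norms $\|g\|$ and $\|g\|_\infty$ are the $L^2$ and supremum norms on $\mathbb I$, and $\|\cdot\|_s$ is the $L^s(P)$ norm. Expectations of fitted quantities are over a new observation, and $P_N$ is a batch mean. Put
$$U_l=Z^T\beta_l^0,\qquad\delta=\vartheta^0-\tilde\vartheta,\qquad\phi(t)=\min(t^2,|t|).$$
The function $\phi$ is within a constant factor of the convex Huber function.

**Preliminary bounds.** In the upper bounds, $\alpha\le\kappa\le\Lambda^{-8}$. Since $\alpha\ge J^{-r}$,
$$J_1\lesssim J,\qquad J_1,J_2\le J_3\lesssim n^{2/5},\qquad K'/(nh)\lesssim\kappa^{1/2}/\Lambda.\tag{A.1}$$

For $v=\sum_lX_lv_l(Z)$, put $\bar v=(\sum_lv_l^2)^{1/2}$. Condition (C3) and the Paley–Zygmund inequality give $P(|v|\ge c\bar v\mid Z)\ge c$. Together with (C3) and Jensen's inequality, this yields
$$\begin{gathered}\|v\|_2\asymp\|\bar v\|_2,\qquad E\phi(v)\asymp E\phi(\bar v),\\ \|v\|_1\asymp\|\bar v\|_1\ge\Big(\sum_l\|v_l\|_1^2\Big)^{1/2},\qquad\|v\|_{\psi_1}^2\lesssim\sum_l\|v_l\|_{\psi_2}^2.\end{gathered}\tag{A.2}$$

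Let $U$ be as in (C1), $g$ affine on the tails, and $\chi$ constant on each tail. Then
$$\|g(U)\|_2\asymp\|g\|,\qquad\|g(U)\|_{\psi_2}\lesssim\|g\|_\infty,\qquad\|\chi(U)a^TZ\|_2\lesssim\|\chi\|\,|a|.\tag{A.3}$$

For $m\in\mathcal H$ and $g\in\mathbb S_j$, Taylor expansion and scaling on each cell give
$$\|\Pi_jm-m\|_\infty\lesssim j^{-r},\quad\|(\Pi_jm)'-\dot m\|_\infty\lesssim j^{1-r},\quad\|g\|_\infty\lesssim\sqrt j\,\|g\|,\quad\|g'\|\lesssim j\|g\|.\tag{A.4}$$

If $\|w\|_4$ is bounded by a power of $n$, truncating $v$ at $L^2\|v\|_{\psi_1}$ gives
$$\|vw\|_2\preceq\|v\|_{\psi_1}(\|w\|_2+n^{-10}).\tag{A.5}$$
If $|v|\le B$ w.o.p., truncation and Bernstein's inequality give, w.o.p.,
$$|(P_N-E)v|\lesssim L\|v\|_2/\sqrt N+L^2B/N.\tag{A.6}$$

Finally, suppose $E(B\mid U)=0$ and $\|B\|_2\asymp\|B\|_4\asymp\sigma$. Then for every function $g$,
$$P\{|g(U)+B|\ge c\sigma\}\ge c.\tag{A.7}$$
To see this, apply Paley–Zygmund to $(B-B')^2$, where $B'$ is an independent copy given $U$.

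### The initial estimator

**Lemma 1.** *Put $\gamma_l=m_l-\tilde g_l$ and $\bar\gamma=\{\sum_l\gamma_l(U_l)^2\}^{1/2}$. With probability tending to one,*
$$|\delta|^2+E\phi(\bar\gamma)+\sum_l\|\gamma_l'\|^4\preceq\kappa^2.$$
*If $d\alpha\Lambda^4\le1$, then also $\sum_l\|\gamma_l\|^2\preceq\kappa^2$.*

*Proof.* For a net element $(g_l,\vartheta_l)_l$, put $\Delta=\sum_lX_lg_l(Z^T\beta_l)-Q$ and $\ell(\Delta)=\rho_\tau(\varepsilon-\Delta)-\rho_\tau(\varepsilon)$. By (C5), $E\ell(\Delta)\asymp E\phi(\Delta)$.

The variable $B=m_l(U_l)-E\{m_l(U_l)\mid Z^T\beta_l\}$ has $L^2$ and $L^4$ norms of order $|\vartheta_l-\vartheta_l^0|$, by (C2)–(C4). So (A.7) and (A.2) give
$$|\vartheta-\vartheta^0|\lesssim\|\Delta\|_1.\tag{A.8}$$

Put $\Delta^*=\sum_lX_l\{\Pi_{J_1}(g_l-m_l)\}(U_l)$. By (A.2), (A.4) and (A.8), $\|\Delta-\Delta^*\|_{\psi_1}\lesssim\|\Delta\|_1+\kappa$. The logarithm of the size of the net is $O(dJ_1+dpL)\preceq n\kappa^2$. Bernstein's inequality and a union bound therefore give, w.o.p. and uniformly on the net,
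$$|(P_N-E)\{\ell(\Delta)-\ell(\Delta^*)\}|\preceq\kappa(\|\Delta\|_1+\kappa).$$

Let $c^*$ be the coefficient vector of $\Delta^*$ at resolution $J_1$. Equivalence of norms on each cell and (A.2) give
$$|c^*|_1\lesssim\sqrt{dJ_1}\,\|\Delta^*\|_1\lesssim\sqrt n\,\kappa(\|\Delta\|_1+\kappa).$$
By symmetrization, the contraction inequality [12, Theorem 4.12] and (A.6),
$$E\sup_{|c^*|_1\le t}|(P_N-E)\ell(\Delta^*)|\preceq t/\sqrt n.$$
Apply Markov's inequality with a factor $L^2$ at the $O(L)$ relevant dyadic values $t\ge1/n$. With probability tending to one, uniformly on the net,
$$|(P_N-E)\ell(\Delta)|\preceq\kappa(\|\Delta\|_1+\kappa).$$

Some net element has $\|\Delta\|_2\lesssim\kappa$. The minimizer therefore satisfies
$$\phi(\|\Delta\|_1)\lesssim E\phi(\Delta)\preceq\kappa\|\Delta\|_1+\kappa^2.$$
Since $\kappa\le\Lambda^{-8}$, this forces $\|\Delta\|_1\preceq\kappa$ and $E\phi(\Delta)\preceq\kappa^2$. Now (A.8) bounds $\delta$, and $\|\bar\gamma-\bar\Delta\|_2\lesssim|\delta|$ bounds $E\phi(\bar\gamma)$.

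The functions $\gamma_l$ and $\gamma_l''$ are bounded on $\mathbb I$. The Gagliardo–Nirenberg inequality [19] thus gives $\|\gamma_l'\|^2\lesssim\int_{\mathbb I}|\gamma_l|$. By (A.2), $\sum_l\|\gamma_l'\|^4\lesssim\|\bar\gamma\|_1^2\preceq\kappa^2$.

For the last claim put $t^2=\sum_l\|\gamma_l\|^2$. By (A.3) and (A.4), $\|\bar\gamma\|_{\psi_2}\lesssim\kappa+\sqrt{J_1}\,t$. Truncating $\bar\gamma$ at $L$ times this bound gives $t^2\preceq(1+\sqrt{J_1}\,t)\kappa^2$. If $d\alpha\Lambda^4\le1$, then $J_1\kappa\lesssim\alpha^{-1/2}\kappa\le\Lambda^{-2}$, so $t\preceq\kappa$. ∎

From now on we condition on Step 0 and assume the conclusions of Lemma 1. For a fit $q$ with $\Delta=q-Q$, condition (C5) gives
$$\begin{gathered}E\{\psi(Y-q)\mid X,Z\}=-f_0\Delta+O(\Delta^2),\qquad E(k\mid X,Z)=f_0+O(h+|\Delta|),\\E(k\mid X,Z)\lesssim1,\qquad E(k^2\mid X,Z)\lesssim1/h.\end{gathered}\tag{A.9}$$
Taylor expansion gives
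$$\|m_l(U_l)-m_l(\tilde U_l)-\dot m_l(\tilde U_l)V_l^T\delta_l\|_2\lesssim|\delta_l|^2.\tag{A.10}$$

### The iterative estimator

Let $W_0$ be (2.1) with $D_l=\dot m_l$. Put $H_0=Ef_0W_0W_0^T$ and $\theta^*=(\Pi_{J_3}m_l,\delta_l)_l$. By (C4), (A.2) and (A.3), the eigenvalues of $H_0$ are of order one.

**Lemma 2.** *Suppose $d\alpha\Lambda^4\le1$. With $G,S,D,q$ taken from the last round,*
$$\theta_T-\theta^*=G(S-ES)+\xi'+b,$$
*where, w.o.p.,*
$$|b|\preceq\kappa\mu,\qquad\|G-H_0^{-1}\|+\max_l\|D_l-\dot m_l\|+\|q-Q\|_{\psi_1}\preceq\Lambda^{-1}.$$
*For each fixed unit vector $a$, w.o.p. $|a^T\xi'|\preceq\Lambda^{-1}n^{-1/2}$.*

*Proof.* Put $\nu=\sqrt{J_2^3/n}$. The definitions give
$$J_1\kappa\lesssim\Lambda^{-2},\qquad J_2\kappa\lesssim\Lambda^{-1},\qquad\nu^2\lesssim\mu\le\Lambda^{-7},\qquad J_3\kappa\nu^2\lesssim n^{-1/10}.\tag{A.11}$$
For $a\in\mathbb R^{K'}$ with link parts $a_l$, define
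$$R_a=\sum_lX_l(\Pi_{J_2}a_l)'(\tilde U_l)V_l^T\delta_l,\qquad\Gamma a=-H_0^{-1}E(f_0W_0R_a).$$
The matrix $\Gamma$ is the same in every round. By (A.3) and (A.4), $\|\Gamma\|\preceq J_2\kappa\lesssim\Lambda^{-1}$.

We show by induction that $\theta_t-\theta^*=N_t+b_t$, where $|b_t|\le\varrho_t\le\varrho_0$ and
$$\max_l\|\Pi_{J_1}N_{t,l}\|_\infty\le L^7\sqrt{J_1/n},\qquad\max_l\|(\Pi_{J_2}N_{t,l})'\|_\infty\le L^7\nu.\tag{A.12}$$
Lemma 1 starts the induction with $N_0=0$ and $\kappa\le\varrho_0\preceq\kappa$. Now condition on the first $t$ rounds and drop the index $t$.

*The fit and the slopes.* By (A.2)–(A.4) and (A.12),
$$\|\Delta\|_2\preceq\kappa,\qquad\|\Delta\|_{\psi_1}\preceq\kappa+\sqrt{J_1}\,\varrho.\tag{A.13}$$
The function $\dot m_l+(\Pi_{J_2}N_l)'$ lies in the truncation range, and truncation is 1-Lipschitz. Hence
$$D_l-\dot m_l=(\Pi_{J_2}N_l)'+\chi_l,\qquad\|\chi_l\|\lesssim\mu+J_2\varrho.$$
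Consequently $\|(W-W_0)^Ta\|_2\preceq\eta|a|$, where $\eta=\nu+\mu+J_2\varrho\preceq\Lambda^{-1}$. Also $\|W^Ta\|_{\psi_1}\lesssim\sqrt{J_3}\,|a|$.

*The Hessians.* Put $H=EkWW^T$. By (A.5), (A.9) and (A.13), $\|H-H_0\|\preceq\Lambda^{-1}$. W.o.p. $|W|^2\preceq K'$. After truncation to this event, $kWW^T$ has norm and matrix variance $\preceq K'/h$. The matrix Bernstein inequality [22] and (A.1) give $\|\hat H_j-H\|\preceq\Lambda^{-2}$ w.o.p.

Put $A_j=(\mathrm{Id}-\hat H_M/L)\cdots(\mathrm{Id}-\hat H_{j+1}/L)$. Then $\|A_j\|\le(1-c/L)^{M-j}$, and
$$G=L^{-1}\sum_{j=1}^MA_j,\qquad L^{-1}\sum_{j=1}^MA_j\hat H_j=\mathrm{Id}-A_0.$$
Thus $\|G\|\lesssim1$ and $\|G-H_0^{-1}\|\preceq\Lambda^{-1}$.

With $u=\theta^*+\Gamma N-\theta_q$, recursion (2.2) gives the identity
$$\theta_{t+1}-\theta^*=\Gamma N+G(S-ES)-L^{-1}\sum_jA_j(\hat H_j-H)u+G(ES-Hu)-A_0u.\tag{A.14}$$

*The bias.* Put $v=W^Tu$ and $R=v+\Delta$. Then $R=R^0+R_N+W^T\Gamma N$, where
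$$R^0=W_0^T\theta^*-Q+\sum_lX_l\chi_l(\tilde U_l)V_l^T\delta_l.$$
Since $\sqrt d\,J_3^{-r}\le\kappa^2$, (A.3) and (A.10) give
$$\|R^0\|_2\preceq\kappa(\mu+J_2\varrho),\qquad\|R_N\|_2+|\Gamma N|\preceq\kappa\nu.$$
In particular $\|v\|_2\preceq\kappa$. By (A.9), (A.5) and (A.13),
$$|ES-Hu+E(f_0WR)|\lesssim\|(h+|\Delta|)(|\Delta|+|v|)\|_2\preceq\kappa(h+\sqrt{J_1}\,\varrho).$$
The definition of $\Gamma$ says that $E\{f_0W_0(R_N+W_0^T\Gamma N)\}=0$. Replacing $W_0$ by $W$ in both places changes this vector by $\preceq\eta\kappa\nu$. Using (A.11), we obtain
$$|ES-Hu|\preceq\kappa\mu+\varrho/\Lambda.$$

Let $b_{t+1}$ be the sum of the last two terms of (A.14). Since $\|A_0\|\le e^{-cL^2}$, we may take $\varrho_{t+1}=\varrho_t/2+L^{C'}\kappa\mu$, which is at most $\varrho_0$. It follows that $\varrho_T\preceq\kappa\mu$.

*The noise.* Let $\xi_t$ be the sum of the second and third terms of (A.14), and put $N_{t+1}=\Gamma N_t+\xi_t$.

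Since $D_l$ is bounded, $\|W^T\theta^*-Q\|_{\psi_1}\preceq\kappa$. So $\|v\|_{\psi_1}\preceq\sqrt{J_1}\,\kappa+\sqrt{J_3}\,\kappa\nu$, and (A.11) gives $\|v\|_{\psi_1}^2/h\preceq\Lambda^{-2}$. For a unit vector $a$, the variable $k(a^TW)v$ therefore has $L^2$ norm $\preceq\Lambda^{-1}$. It is also $\preceq\Lambda^{-1}\sqrt{J_3/h}$ w.o.p. By (A.6) and (A.1), w.o.p.,
$$|a^T(\hat H_j-H)u|\preceq\Lambda^{-1}n^{-1/2}.$$
The matrix $A_j$ is independent of $\hat H_j$, so this bound applies with $A_j^Ta$ in place of $a$. Hence the third term of (A.14) is $\preceq\Lambda^{-1}n^{-1/2}$ in each fixed direction. Likewise $G$ is independent of $S$, and (A.6) gives $|a^T\xi_t|\le L^6n^{-1/2}$ w.o.p.

Now $N_{t+1}=\sum_{s\le t}\Gamma^{t-s}\xi_s$. Each Legendre coefficient of $\Pi_{J_1}N_{t+1,l}$ or $\Pi_{J_2}N_{t+1,l}$ is a fixed unit linear functional of $N_{t+1}$. Only polynomially many fixed directions are involved over all rounds. A union bound, applied up to the first failure, shows that all these coefficients are at most $2L^6n^{-1/2}$ w.o.p. This gives (A.12) and closes the induction.

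Finally, take $\xi'$ to be the sum of the first and third terms of (A.14) in the last round. ∎

**Proof of Theorem 2.1.** Given the other batches, each coordinate of $G(S-ES)$ has mean zero and variance $O(1/n)$. Also $\kappa\mu\le2\Lambda^3\kappa^2+\Lambda^{-1}n^{-1/2}$. So (i) follows from Lemma 2.

The hypothesis of (ii) implies those of (i), because $d\alpha=\kappa^2/\alpha\le J^{-1/2}$. With $a=G^Te$, Lemma 2 gives
$$e^T(\hat\vartheta-\vartheta^0)=a^T(S-ES)+o_p(n^{-1/2}).$$
Here $E(a^TW)^2\asymp1$ and $E(a^TW)^4\preceq J_3\lesssim n^{2/5}$. By (C5) and (A.5), the variance of $a^TW\psi(Y-q)$ is $\tau(1-\tau)E(a^TW)^2+o(1)$. Lyapunov's theorem and Chebyshev's inequality, applied conditionally, prove (ii).

For (iii), let $x=(g,v)$ range over all square integrable links affine on the tails and all $v\in\mathbb R^{d(p-1)}$. Put
$$w_\vartheta(x)=\sum_lX_lg_l(Z^T\beta_l)+v^TT_\vartheta,\qquad\Psi_\vartheta(x)=\tfrac12Ef_0w_\vartheta(x)^2-e^Tv.$$
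These quadratic functionals are uniformly strongly convex and have bounded Hessians. Their minimizers $x_\vartheta$ are bounded, and $w_{\vartheta^0}(x_{\vartheta^0})=e^T\mathbb H^{-1}\tilde T$.

By (C6), both $x_{\tilde\vartheta}$ and $x_{\vartheta^0}$ have $\sum_l\operatorname{Lip}(g_l)^2\lesssim1$. The probability that $0$ or $1$ separates $U_l$ from $\tilde U_l$ tends to zero uniformly in $l$. Hence $\|w_{\tilde\vartheta}(x)-w_{\vartheta^0}(x)\|_2=o(1)$ at both minimizers. Each therefore minimizes the other functional up to $o(1)$, and $x_{\tilde\vartheta}-x_{\vartheta^0}=o(1)$.

Applying $\Pi_{J_3}$ moves $x_{\tilde\vartheta}$ by $O(1/J_3)=o(1)$. So the minimizer $H_0^{-1}e$ of $\Psi_{\tilde\vartheta}$ on $\mathbb R^{K'}$ is also within $o(1)$ of $x_{\tilde\vartheta}$. Lemma 2 now gives $\|a^TW-e^T\mathbb H^{-1}\tilde T\|_2=o_p(1)$, which proves (iii). ∎

### The balanced estimator

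Lemmas 3–5 concern either pass of Sect. 3. They use only Lemma 1 and the facts $\tilde\vartheta\in\mathcal B$ and $|\delta|\preceq\kappa$. These imply $E\phi(\Delta)\asymp E\phi(\bar\Delta)\preceq\kappa^2$.

Put $u=(\Pi_{J_3}\gamma_l,\delta_l)_l$ and $R=-\Delta-W^Tu$. By (A.3), (A.4) and (A.10),
$$\|R\|_2\preceq\kappa^2+\Big(\sum_l\|\gamma_l'\|^2|\delta_l|^2\Big)^{1/2}.\tag{A.15}$$

**Lemma 3.** *We have $|s^Tu|\lesssim h^2$ for all $s\in\mathcal S$. There is a constant $C_1$ such that, for every admissible $w$ and every $\omega\in\mathbb R^{K'}$,*
$$w^T\omega\le\max_{s\in\mathcal S}s^T\omega+C_1E\,k|W^T\omega|.\tag{A.16}$$

*Proof.* The loading part of $s^Tu$ is at most $h|\delta|\le h^2$. For the link part, put $\bar s^2=\sum_ls_l(\tilde U_l)^21\{\tilde U_l\in\mathbb I\}$ and $\tilde\gamma^2=\sum_l\gamma_l(\tilde U_l)^2$. Then $\bar s^2\lesssim dJ_3/K'\lesssim1$ and $E\bar s^2\lesssim h^2$. Hence
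$$\sum_l\Big|\int_{\mathbb I}s_l\gamma_l\Big|\lesssim E\bar s\tilde\gamma\lesssim E\bar s^2+E\phi(\tilde\gamma)\lesssim h^2.$$

For (A.16), let $\mathcal A=\{\bar\Delta>c_1\}$ with $c_1$ a small constant. This event depends only on $Z$, and $P(\mathcal A)\preceq\kappa^2$. Write
$$W^T\omega=\sum_lX_lw_l,\qquad w_l=g_l(\tilde U_l)+D_l(\tilde U_l)V_l^Tv_l.$$
Given $Z$ outside $\mathcal A$, Paley–Zygmund and Chebyshev's inequality show that, with probability at least $c$, both $|W^T\omega|\ge c(\sum_lw_l^2)^{1/2}$ and $E(k\mid X,Z)\ge c$. Therefore
$$E\,k|W^T\omega|\gtrsim\Big(\sum_lt_l^2\Big)^{1/2},\qquad t_l=E|w_l|1_{\mathcal A^c}.\tag{A.17}$$

By (C4) and $\|\gamma_l'\|=o(1)$, the variable $B=D_l(\tilde U_l)\{V_l-E(V_l\mid\tilde U_l)\}^Tv_l$ satisfies (A.7) with $\sigma=|v_l|$. Since $P(\mathcal A)\to0$, we get $t_l\gtrsim|v_l|$. The triangle inequality then gives $t_l\gtrsim E|g_l(\tilde U_l)|1_{\mathcal A^c}$.

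Call a cell $\mathcal C$ *bad for $l$* if $P(\mathcal A\mid\tilde U_l\in\mathcal C)>c_2$, with $c_2$ a small constant. Call the corresponding coordinates bad, and all others good. There are $O\{K'P(\mathcal A)\}\le K'h^2$ bad coordinates.

On every cell, the conditional $L^1$ and $L^2$ norms of $g_l(\tilde U_l)$ are comparable. On a good cell, Cauchy–Schwarz shows that removing $\mathcal A$ loses at most half of the $L^1$ norm. Thus $t_l\gtrsim|v_l|+J_3^{-1/2}|g_{l,\rm good}|_1$, and (A.17) gives
$$E\,k|W^T\omega|\gtrsim|v|+K'^{-1/2}|\omega_{\rm good}|_1.$$
This proves (A.16) for unit vectors $w$ with zero link part. If $|w|_\infty\le K'^{-1/2}$, the restriction of $w$ to the bad coordinates belongs to $\mathcal S$, and (A.16) follows again. ∎

**Lemma 4.** *Let $C_*\ge2C_1$. With probability tending to one, every round has a successful order for every direction used in Step B3.*

*Proof.* Fix a round and condition on all earlier ones. Call a subset of the batch *regular* if its mean $P'$ satisfies
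$$P'k|W^T\omega|\ge\tfrac12E\,k|W^T\omega|-\frac{L^{C'}}{\sqrt{nh}}\quad\text{for all }|\omega|_1\le1,\qquad\max_jP'k^2W_j^2\le\frac Ch,$$
and if $k|W|_\infty\le L^{C'}\sqrt{J_3}/h$ at each of its points.

Under a random order, the sets of observations still unused at steps $1,\dots,m$ are all regular with probability tending to one. Indeed, each set contains the last $m$ observations and is contained in the batch. The two upper bounds hold for the whole batch by the tail conditions, (A.6) and (A.1). For the last $m$ observations, symmetrization, contraction and (A.6) give
$$E\sup_{|\omega|_1\le1}\big|(P_m-E)k|W^T\omega|\big|\preceq(nh)^{-1/2}.$$
Markov's inequality then gives the lower bound.

Hence, with probability tending to one, the batch is such that a random order meets an irregular set with conditional probability at most $1/4$. This property does not involve $w$. Fix such a batch and an admissible $w$.

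Put $\Phi_t=\sum_j\cosh(\lambda z_{t,j})$. At step $t$ the next observation is uniform on the unused set. Suppose that this set is regular. Then $\lambda|z_t-z_{t-1}|_\infty\le1$ by (A.1). For $|y|\le1$,
$$\cosh(x+y)\le\cosh x+y\sinh x+y^2\cosh x.$$
Also $|\omega_t|_1\le\Phi_{t-1}$. Regularity and (A.16) now give
$$E(\Phi_t\mid\text{past})\le\Phi_{t-1}\Big(1+\frac{C\lambda L^{C'}}{\sqrt{nh}}+\frac{C\lambda^2}h\Big)\le\Phi_{t-1}\Big(1+\frac{CL^{C'}}n\Big).$$

Stop at the first irregular set and apply Markov's inequality. With conditional probability at least $1/2$, no stop occurs and $\Phi_m\le4K'\exp(CL^{C'})$. Then $|z_m|_\infty/m\preceq(nh)^{-1/2}$. By (A.1), this is at most $h^{1/5}K'^{-1/2}$, so the order succeeds.

All $n$ orders fail with probability at most $2^{-n}$. There are at most $2^d5^{dp}=e^{o(n)}$ directions, so a union bound completes the proof. ∎

**Lemma 5.** *With probability tending to one, simultaneously for all directions of the pass,*
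$$|\hat y(e)-e^T\delta|\lesssim\sqrt{x_e/n}+L^{C'}(h^2+\|R\|_2).$$
*Here $x_e=|F|(p+L)$ for $e\in\mathcal N_F$ in the first pass, and $x_e=|I|+L$ in the second.*

*Proof.* Let $P_j$ denote the mean over the $m$ observations selected in round $j$. Let $\bar s_j\in\mathcal S$ be the mean of the vectors $s_t$ in that round. On the event of Lemma 4,
$$e=\sum_{j=0}^4h^{j/5}\{\bar s_j+P_j(akW)\}+hw_5,\qquad hw_5\in\mathcal S.$$
Take the inner product with $u$, and use Lemma 3 and $W^Tu=-\Delta-R$. This gives
$$\hat y(e)-e^T\delta=\sum_{j=0}^4h^{j/5}P_j\big[a\{\psi(Y-q)+k\Delta+kR\}\big]+O(h^2).$$

Put $\zeta=\psi(Y-q)+k\Delta1\{|\Delta|\le1\}$. Replacing the expression in braces by $\zeta$ costs at most $2C_*$ times the batch mean of $k(|\Delta|1\{|\Delta|>1\}+|R|)$. This bound depends on neither the direction nor the order. By (A.9) and Markov's inequality, it is $\preceq\kappa^2+\|R\|_2$ with probability tending to one.

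By (A.9),
$$E|E(\zeta\mid X,Z)|\lesssim h^2,\qquad E\zeta^2\lesssim1,\qquad|\zeta|\lesssim1/h.$$
Fix a direction, a round and one of the $n$ orders. The ordered batch is an i.i.d. sample independent of earlier rounds. The weight $a_t$ depends only on the past and on $(X_t,Z_t)$. So the variables $a_t\zeta_t$ have conditional means $O(h^2)$, conditional variances $O(1)$ and size $O(1/h)$. Freedman's inequality [7] gives, with probability at least $1-2e^{-x}$,
$$\Big|m^{-1}\sum_ta_t\zeta_t\Big|\lesssim h^2+\sqrt{x/n}+x/(nh).$$

Take $x=Cx_e$. Since $x_e\lesssim n\kappa^2$, the last term is $O(\sqrt{x_e/n})$. There are at most $(d\,5^p)^j$ directions with $|F|=j$, and at most $5^{|I|}$ in the second pass. A union bound over directions, rounds and all $n$ orders covers the selected orders too. ∎

**Proof of Theorem 3.1.** By Theorem 2.1 we may assume $d\alpha\Lambda^4>1$, that is, $\alpha<\Lambda^4\kappa^2$. Lemma 1 gives
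$$\max_l\|\gamma_l'\|^2\preceq\kappa,\qquad\sum_l\|\gamma_l'\|^2\preceq\sqrt d\,\kappa.$$

In the first pass, (A.15) gives $\|R\|_2\preceq\kappa^{3/2}$. By Lemma 5, criterion (3.1) is $O(1)$ at $\vartheta^0$, and hence at its minimizer. The new error therefore satisfies
$$|\delta_F|\le C(\alpha\sqrt{|F|}+h^{3/2})\quad\text{for all }F.$$
In particular $|\delta|\lesssim\kappa$. For $F=\{l:|\delta_l|>2C\alpha\}$, the same inequality gives $|\delta_F|\le2Ch^{3/2}$. So in the second pass,
$$\sum_l\|\gamma_l'\|^2|\delta_l|^2\preceq\alpha^2\sqrt d\,\kappa+\kappa h^3=\alpha\kappa^2+\kappa h^3\lesssim\Lambda^4\kappa^4.$$

The error of $\hat\vartheta_I$ is at most four times the largest directional error on the net. Since $\sqrt{L/n}\lesssim\alpha<\Lambda^4\kappa^2$, Lemma 5 and (A.15) prove (2.3). ∎

### The lower bound

Call a density $g$ *Cauchy-like* if $g(t)\asymp(1+t^2)^{-1}$ and $|g'(t)|\lesssim(1+t^2)^{-1}$. Treating $|a|\le1$ and $|a|>1$ separately shows that
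$$\int g(t-a)^2/g(t)\,dt\le1+Ca^2.\tag{A.18}$$
Write $x=(X,Z)$.

**Lemma 6.** *Let $\theta\sim N(0,\sigma^2\mathrm{Id})$ with $\sigma^2=1/(64n)$. Given $\theta$, take at most $n$ independent observations with conditional densities $g_{i,x}\{y-Q_\theta(x)\}$. Suppose that the $g_{i,x}$ are uniformly Cauchy-like, that they and the design law do not depend on $\theta$, and that $\|Q_\theta-Q_{\theta'}\|_2\lesssim|\theta-\theta'|$. Then for every matrix $O$ with $k$ orthonormal rows and every randomized estimator $\theta'$,*
$$P\{|O(\theta-\theta')|\le c\sigma\sqrt k\}\le2e^{-c'k}.$$

*Proof.* Condition on the component of $\theta$ in the kernel of $O$, and put $t=O\theta$. The event $|t|>2\sigma\sqrt k$ has probability at most $e^{-c'k}$. Outside this event, (A.18) bounds the second moment of the likelihood ratio against $t=0$ by $e^{Ck}$.

Under the reference law $t=0$, the estimator is independent of the prior draw $t$. A ball of radius $c\sigma\sqrt k$ has prior mass at most $(c\sqrt e)^k$. Cauchy–Schwarz therefore bounds the remaining probability by $\{e^{Ck}(c\sqrt e)^k\}^{1/2}$. Take $c$ small. ∎

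**Proof of Theorem 4.1.** Let $Z\sim N(0,\mathrm{Id})$. Independently, let $X_2,\dots,X_d$ be i.i.d. standard normal or Rademacher variables. Then (C1) and (C3) hold.

Condition (C4) holds whenever $\operatorname{Var}m_l(Z_1)\ge c$. For its first inequality, $\dot\beta(\vartheta)v$ is orthogonal to $\beta(\vartheta)$ and has norm at least one, and $E\dot m_l^2\ge\operatorname{Var}m_l$ by Poincaré's inequality. For the second, the Hermite expansion gives the lower bound $\{1-(\beta^T\beta_l^0)^2\}\operatorname{Var}m_l$, and $\beta^T\beta_l^0\ge1/2$.

Let $F_*$ be the Cauchy distribution function shifted so that $F_*(0)=\tau$.

*The parametric term.* Take identity links and errors with law $F_*$. Let $\vartheta$ be supported on $I$ with entries in $\{0,c/\sqrt n\}$. By (A.18), the Kullback–Leibler divergences between the sample laws are $O(c^2|I|)$. The Varshamov–Gilbert bound and Fano's inequality give the term $\sqrt{|I|/n}$. For bounded $|I|$, use Le Cam's two-point bound instead [13].

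It remains to obtain the term $\varrho=\kappa^2/L^2$ when $\varrho\ge n^{-1/2}$.

*Two families.* Give $\theta$ the prior of Lemma 6. Under hypothesis 0 the quantile function is $Q_\theta$. Under hypothesis 1 it is $Q_\theta+s$, where $s$ does not depend on $\theta$.

*Case 1: $p\le J$.* Here $\varrho\ge n^{-1/2}$ forces $d-1\ge L^2$ for large $n$. Use normal $X_l$. Let $J_*=\lfloor(n/L)^{1/(2r+1)}\rfloor$. Take a smooth $B$ supported on $[-1,1]$ with $B\ge1$ on $[-1/2,1/2]$, and put $B_j(u)=\sqrt{J_*}\,B(J_*u-j)$ for $1\le j<J_*$. Fix a smooth nonzero $m_1$ supported in $[1/3,2/3]$, and set
$$Q_\theta=m_1(Z_1)+\sum_{l\ge2}X_l\Big\{Z_1+\sum_j\theta_{lj}B_j(Z_1)\Big\},\qquad s=m_1\big(\sqrt{1-\varrho^2}\,Z_1+\varrho Z_2\big)-m_1(Z_1).$$
With prior probability tending to one, $|\theta|_\infty\le\sqrt{L/n}$, and the links then satisfy (C2) and (C4).

*Case 2: $p>J$.* Use Rademacher $X_l$, and set
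$$Q_\theta=\sum_lX_l\Big(Z_1+\sum_{j\ge3}\theta_{lj}Z_j\Big),\qquad s=\varrho Z_2.$$
With prior probability tending to one, $\max_l|\theta_l|\le1/4$. Both quantile functions then have linear links with slopes in $[1,2]$ and loadings in $\mathcal B$.

In both cases, on these prior events, $\beta_{12}=0$ under hypothesis 0 and $\beta_{12}\ge\varrho/2$ under hypothesis 1. Also $\|Q_\theta-Q_{\theta'}\|_2\lesssim|\theta-\theta'|$, and
$$Q_\theta(x)-Q_{\theta'}(x)=a(\zeta)\,\Xi^TO(\zeta)(\theta-\theta').\tag{A.19}$$
Here $O(\zeta)$ has $k\ge L^2$ orthonormal rows, and $\Xi\sim N(0,\mathrm{Id}_k)$ is independent of $\zeta$. Specifically:

- In Case 1, $\zeta=Z_1$, $\Xi=(X_2,\dots,X_d)$ and $a^2=\sum_jB_j(Z_1)^2$. Put $\mathcal Z=[1/4,3/4]$.
- In Case 2, $\zeta=X$, $\Xi=(Z_3,\dots,Z_p)$ and $a^2=d$. Let $\mathcal Z$ be the whole range of $\zeta$.

On $\mathcal Z$ we have $a^2k\sigma^2\gtrsim\kappa^2L^{-1/5}$.

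*The error laws.* Put $\omega^2=L^{3/2}/\kappa^2$ and $\mathcal O=\{|Z_1|,|Z_2|\le2\sqrt L\}$. Then $P(\mathcal O^c)\le4n^{-2}$. On $\mathcal O$ we have $|s|\lesssim\omega^{-2}$, and $s=0$ unless $\zeta\in\mathcal Z$.

Choose a real Schwartz function $\Upsilon$ with $\Upsilon(0)=1$ whose Fourier transform is supported in $\{1\le|\xi|\le2\}$. Under hypothesis 0, let $Y-Q_\theta$ have law $F_*$. Under hypothesis 1, give it the distribution function
$$F_x(t)=F_*(t)+\{\tau-F_*(s)\}\,\Upsilon\{\omega(t-s)\}\quad\text{on }\mathcal O,$$
and $F_x(t)=F_*(t-s)$ outside $\mathcal O$. Then $F_x(s)=\tau$.

On $\mathcal O$, the density perturbation $w_x=F_x'-F_*'$ satisfies
$$|w_x(t)|\lesssim\omega^{-1}(1+t^2)^{-1},\qquad|w_x'(t)|\lesssim(1+t^2)^{-1}.$$
Since $\omega\to\infty$, $F_x'$ is a Cauchy-like density and (C5) holds. Outside $\mathcal O$ the density is a translate of a Cauchy-like one. This affects neither (A.18) nor Lemma 6.

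*The two mixtures are close.* Change the observations from hypothesis 0 to hypothesis 1 one at a time. At the $i$th change, let $E_i$ denote posterior expectation given the other $n-1$ observations. The total variation distance for this change is at most
$$P(\mathcal O^c)+E\,1_{\mathcal O}\int|E_i\,w_x\{y-Q_\theta(x)\}|\,dy,\tag{A.20}$$
where $x$ is independent of $\theta$ and of those observations.

Let $\theta'$ be a posterior draw. By (A.19) and Lemma 6, for $|\xi|\ge\omega$,
$$\begin{aligned}E\,1_{\mathcal Z}(\zeta)\,|E_ie^{\mathrm i\xi Q_\theta(x)}|^2&=E\,1_{\mathcal Z}(\zeta)\exp\{-\xi^2a^2|O(\theta-\theta')|^2/2\}\\&\le2e^{-c'L^2}+e^{-cL^{13/10}}.\end{aligned}$$
The Fourier transform of $w_x$ is bounded and supported in $\{\omega\le|\xi|\le2\omega\}$, and $\omega\le n$. By Plancherel's identity, the expected squared $L^2(dy)$ norm of the integrand in (A.20) is smaller than every power of $1/n$.

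Cauchy–Schwarz shows that the range $|y-Q_0(x)|\le2n^2$ contributes $O(n^{-2})$ to (A.20). The remaining range also contributes $O(n^{-2})$, by the tail bound on $w_x$ and $E(Q_\theta-Q_0)^2\lesssim1$.

Summing over $i$, the two mixtures are $O(1/n)$ apart in total variation. Restricting the prior to the events on which the model belongs to $\mathcal P$ changes this by $o(1)$. Every estimator therefore misses $\beta_{12}$ by at least $\varrho/4$, with probability at least $1/2-o(1)$, under some $P\in\mathcal P$. ∎
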